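# Quartet: Four Labeling Functions Almost Always Define Exactly One Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision infers an unobserved label from the votes of labeling functions (LFs). The Firebolt label model (Kuang et al., 2022) weakens the usual assumptions by freeing the class balance and the class-specific accuracies. We ask what this model still assumes when every pair of LFs may also be dependent. For four binary LFs, it assumes nothing that the votes can test, and yet it determines the label. We prove that every distribution of four votes outside an explicit null set is produced by exactly one such model, up to exchanging the two classes. Our algorithm, Quartet, computes that model by solving one scalar equation between elliptic integrals. It needs no dependency graph, returns the maximum likelihood estimate, and has locally optimal finite-sample error. As a corollary, a Boltzmann machine with four visible units is a universal approximator with a single hidden unit. We also show that three LFs generically identify the label under arbitrary pairwise dependence, provided that each can vote either way or abstain.

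## 1 INTRODUCTION

Weak supervision replaces manual annotation with noisy heuristics, called labeling functions, whose votes are combined by a label model (Ratner et al., 2016). The true label is never observed, so the assumptions of the label model are what give it a meaning. Moment methods obtain that meaning from conditional independence (Parisi et al., 2014; Jaffe et al., 2015; Fu et al., 2020).

Firebolt (Kuang et al., 2022) relaxes several of these assumptions. Its label model is an Ising model with unknown class balance and arbitrary external fields, and its inference step does not use the dependency graph. Its learning step still needs the graph, and needs a conditionally independent triplet in it. With four LFs, only 7 of the 64 possible graphs have such a triplet.

Freeing both the class balance and the fields has a numerical consequence. With four LFs and all six dependencies, the model has 15 parameters, and the table of vote frequencies has 15 degrees of freedom. This suggests a question: *which tables of four votes does the model explain, and with how many different labels?*

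Counting does not settle it. Three conditionally independent LFs also have as many parameters as degrees of freedom, but they miss an open set of tables. The analogous models with five or more LFs assign several labels to an open set of tables (Proposition 1). We show that with four LFs neither failure occurs.

Our contributions are the following.

- We determine the number of explanations of every positive table of four votes. Outside an explicit null set there is exactly one, up to exchanging the classes, and we give a formula for it (Theorem 1). The closest earlier statistical result concerns local identifiability only (Oberski and Vermunt, 2018).
- We prove matching upper and lower bounds on the estimation error. The relative error is of order $1/(\omega\sqrt n)$, where $\omega$ is the product of the four smallest absolute posterior weights (Theorem 2).
- We show that three bipolar LFs generically identify the label, and we list all collections of LF types that do so (Theorem 3).

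Related work and the proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Label Models and Triplets

A label model is a joint distribution of a label $y\in\{-1,1\}$ and votes $\lambda_1,\dots,\lambda_p$. It is fitted to unlabeled votes, and its posterior $\mathrm P(y=1\mid\lambda)$ supplies training labels for an end model.

If the LFs are independent given $y$, their covariances factor as $\mathrm{Cov}(\lambda_j,\lambda_k)=t_jt_k$ for $j\ne k$ (Parisi et al., 2014). Together with the third central moment, this identifies the model from a triplet (Jaffe et al., 2015). It also restricts the data, since the product of the three covariances must be nonnegative.

### 2.2 Labeling Functions (LFs)

We use the terminology of Kuang et al. (2022). A *binary* LF outputs $\pm1$. A *unipolar* LF votes for one class or abstains, so it has two outputs and we treat it as binary. A *bipolar* LF has three outputs: positive, negative and abstain. LFs are binary unless stated otherwise.

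## 3 WEAK SUPERVISION WITH QUARTET

We reduce learning to five equations (Section 3.1), solve them (Section 3.2), and describe inference (Section 3.3) and some consequences (Section 3.4).

### 3.1 Label Model

**Problem Formulation** Let $\lambda\in\{-1,1\}^4$, set $\lambda_0=1$, and write $w\cdot\lambda=\sum_{j=0}^4w_j\lambda_j$. The Firebolt model on the complete dependency graph is

$$\mathrm P_\theta(y,\lambda)\propto\exp\Big(y\,(w\cdot\lambda)+\sum_{j=1}^4\theta_{jj}\lambda_j+\sum_{1\le j<k\le4}\theta_{jk}\lambda_j\lambda_k\Big).\tag{1}$$

The parameter $\theta\in\mathbb R^{15}$ includes the five *weights* $w_j=\theta_{0j}$, of which $w_0$ is the intercept. The posterior is $\mathrm{sigmoid}(2w\cdot\lambda)$.

We say that $\theta$ *explains* a vote distribution $P$ if the marginal of $\lambda$ under (1) is $P$. The *class swap* $w\mapsto-w$ preserves this marginal. Only strictly positive $P$ can be explained.

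**Contrasts** Let $\chi(\lambda)=\lambda_1\lambda_2\lambda_3\lambda_4$. The *contrasts* of a positive function $P$ are

$$\kappa_j(P)=-\frac14\sum_\lambda\chi(\lambda)\,\lambda_j\log P(\lambda),\qquad j=0,\dots,4.\tag{2}$$

They are $-4$ times the coefficients of degree three and four in the multilinear expansion of $\log P$. Let $K(w)\in\mathbb R^5$ be the contrasts of $\lambda\mapsto\cosh(w\cdot\lambda)$.

The marginal of (1) is $\cosh(w\cdot\lambda)$ times the exponential of a quadratic polynomial. Hence $w$ is the weight vector of an explanation of $P$ if and only if

$$K(w)=\kappa(P).\tag{3}$$

The other parameters are then determined:

$$\theta_{jj}=\frac1{16}\sum_\lambda\lambda_j\log\frac{P(\lambda)}{\cosh(w\cdot\lambda)},\qquad\theta_{jk}=\frac1{16}\sum_\lambda\lambda_j\lambda_k\log\frac{P(\lambda)}{\cosh(w\cdot\lambda)}.\tag{4}$$

**Definition 1.** *A vector $\kappa\in\mathbb R^5$ is regular if $\prod_j\kappa_j>0$ or if $\min_j|\kappa_j|$ is attained at exactly one index. A positive distribution is regular if its contrast vector is.*

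Regular distributions form an open set of full measure. For an equivalent description, call $\epsilon\in\{-1,1\}^5$ *even* if $\prod_j\epsilon_j=1$, write $\epsilon\kappa$ for the entrywise product, and put

$$\mathcal C=\{r\in\mathbb R^5:\ r_i+r_j>0\text{ for all }i\ne j\}.$$

Then $\kappa$ is regular if and only if $\epsilon\kappa\in\mathcal C$ for some even $\epsilon$. To find $\epsilon$, take the signs of four entries of largest absolute value and fix the fifth sign by parity. Conversely, a vector in $\mathcal C$ is either positive or has a single nonpositive entry, which is strictly smallest in absolute value. The vector $\epsilon$ is unique, because distinct even vectors differ in at least two places.

### 3.2 Learning the Label Model

For $\gamma>0$ define the elliptic integral

$$I_\gamma(u)=\int_0^u\frac{dv}{\sqrt{\gamma+\sinh^2v}}.$$

**Algorithm 1** (Quartet)

**Input:** a regular distribution $P$, such as an empirical table of votes.

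1. Compute $\kappa=\kappa(P)$ and the even $\epsilon$ with $r=\epsilon\kappa\in\mathcal C$. Set $z_j=\sinh^2r_j$.

2. Find by bisection the unique $\gamma>0$ with
$$\sum_{j=0}^4I_\gamma(r_j)=I_\gamma(\infty).\tag{5}$$

3. With $F(x)=\prod_j\sqrt{x+z_j}$, set
$$\rho=\frac1\gamma\Big(\prod_j\sinh r_j-F(1)+\frac{F(\gamma)-F(1)}{\gamma-1}\Big),\qquad\alpha=\frac12\Big(1+3\gamma+\sum_jz_j-\rho^2\Big).\tag{6}$$
At $\gamma=1$ the difference quotient means $F'(1)$.

4. Set
$$w_j=\frac{\epsilon_j}{2}\operatorname{artanh}\sqrt{\frac{\alpha}{\gamma+z_j}}.\tag{7}$$

**Output:** the weights $w$ and the parameters (4).

Theorem 1 shows that every step is well defined. In particular, the fraction in (7) always lies in $(0,1)$.

**Example 1.** Give a vote pattern with $0,1,2,3,4$ positive votes the probability $\frac1{36},\frac3{36},\frac2{36},\frac2{36},\frac3{36}$ respectively. The four votes are unbiased and pairwise independent, so their covariances carry no signal. The contrasts are $\frac14\log\frac{27}4\cdot(1,-1,-1,-1,-1)$. Algorithm 1 gives $\gamma\approx6.431$ and $\alpha\approx6.310$. After a class swap, $w\approx1.065\cdot(-1,1,1,1,1)$. In this explanation the positive rate is about 0.318, and each LF has accuracy about 0.682.

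### 3.3 Inference

The probabilistic label of a data point is $\mathrm{sigmoid}(2w\cdot\lambda)$. The class balance ($j=0$) and the accuracies ($j\ge1$) are

$$\mathbb E[y\lambda_j]=\sum_\lambda P(\lambda)\lambda_j\tanh(w\cdot\lambda).$$

These are the stationarity conditions of Firebolt's logistic regression, so that step would return $w$ unchanged. One bit of outside information, such as which class is the minority, resolves the class swap.

### 3.4 Implication and Extension

The signs and ranking of the weights can be read directly from the contrasts. The signs are $\pm\epsilon$, and (7) shows that $|w_i|>|w_j|$ exactly when $|\kappa_i|<|\kappa_j|$.

Two of Firebolt's inputs become outputs. At the population level, the dependency graph is the support of the $\theta_{jk}$ in (4). The assumption that all LFs are better than random guessing can be checked on the unique explanation.

Quartet also applies within a larger Ising label model. Conditioning on all but four votes leaves a model of the form (1), with the same four LF weights and a shifted intercept. Appendix B treats bipolar LFs and higher-order dependence.

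## 4 THEORY

**Existence and Uniqueness** Our main result counts the explanations of every positive table.

**Theorem 1.** *Let $P$ be a positive distribution on $\{-1,1\}^4$.*

1. *If $P$ is regular, it has exactly one explanation up to the class swap. All five weights are nonzero, and Algorithm 1 computes them.*
2. *If at most one contrast is nonzero, $P$ has a continuum of explanations, with different posteriors. Each has a zero weight.*
3. *Otherwise $P$ has no explanation.*

Thus a parameter of (1) is identifiable up to the swap if and only if all its weights are nonzero, whatever the dependencies are. The condition includes the intercept. It fails, for example, for a balanced model without external fields.

**Corollary 1.** *The vote distributions of (1) are dense among all distributions on $\{-1,1\}^4$. Hence a fully connected Boltzmann machine with four visible units and one hidden unit is a universal approximator. Moreover, a test of model (1) from $n$ independent unlabeled samples has power at most its level against every alternative.*

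The last statement follows from density, because the rejection probability is a polynomial in $P$. For universal approximation with four visible units, the bound of Montúfar and Rauh (2017) gives three hidden units. One is optimal, since with none the model has only ten parameters.

**Label Model Parameter Estimation Error** We measure relative error up to the swap:

$$d(w,w')=\min_\pm\max_j\big|\log(\pm w_j/w_j')\big|.$$

A choice of sign that makes some ratio nonpositive contributes $\infty$.

**Theorem 2.** *For each $B$ there are $C_1,C_2>0$ with the following property. Suppose that $\|\theta^*\|_\infty\le B$ and all weights are nonzero. Let $\omega$ be the product of the four smallest $|w_j^*|$, and draw $n$ independent vote vectors.*

1. *Let $\delta\in(0,1)$ and $n\ge C_1^2\omega^{-2}\log(32/\delta)$. With probability at least $1-\delta$, the empirical table is regular, Algorithm 1 returns the maximum likelihood estimate (unique up to the swap), and*
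$$d(\hat w,w^*)\le\frac{C_1}{\omega}\sqrt{\frac{\log(32/\delta)}n}.$$
2. *Let $n\ge C_1^2\omega^{-2}$. There is a parameter $\theta'$ with $d(w',w^*)\le C_1/(\omega\sqrt n)$ such that every estimator, under one of $\theta^*$ and $\theta'$, has error at least $C_2/(\omega\sqrt n)$ with probability at least $7/16$.*

The constants do not deteriorate as weights approach zero. For instance, with an intercept of order one and four LF weights of order $\varepsilon$, the sample size needed for a small constant relative error is of order $\varepsilon^{-8}$.

**Abstaining LFs** Firebolt encodes a bipolar LF by two bits. Together with the constant, these span all functions of the LF's three outputs. For any mixture of LF types, the complete-graph model on the feasible vote patterns is therefore

$$\mathrm P(y,\lambda)\propto\exp\Big(y\big(b+\textstyle\sum_ju_j(\lambda_j)\big)+\sum_jf_j(\lambda_j)+\sum_{j<k}f_{jk}(\lambda_j,\lambda_k)\Big).\tag{8}$$

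Here $f_j$ and $f_{jk}$ are arbitrary, and each $u_j$ sums to zero over the outputs of LF $j$. We do not require abstention to be uninformative.

**Theorem 3.** *For three bipolar LFs, suppose that $b\ne0$ and each $u_j$ takes three distinct values. Then the vote distribution determines $(b,u_1,u_2,u_3)$ up to a common sign.*

*In general, the posterior of (8) is identifiable up to the swap for almost every parameter if and only if there are at least four LFs, or there are three and all are bipolar.*

## 5 CONCLUSION

With four binary LFs and unrestricted pairwise dependence, the Firebolt model assigns exactly one label to almost every table of votes. That label has an explicit formula and can be estimated at the optimal rate without a dependency graph. The same theorem shows that a perfect fit to four votes is no evidence that the model is correct.

# Appendix

Appendix A discusses related work. Appendix B proves the extensions, including Theorem 3. Appendix C proves Theorems 1 and 2 and does not use Appendix B. Appendix D states limitations.

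## A Related Work

**Comparison to Weak Supervision Methods** Triplet methods, including Firebolt, are explicit but require known conditional independences. Bach et al. (2017) and Varma et al. (2019) learn sparse dependency graphs under regularity conditions. Balasubramanian et al. (2026) fit the Ising model with class-independent couplings by expectation-maximization. Quartet is restricted to four votes at a time, but it allows any couplings and returns the global maximum of their likelihood.

**Comparison to Latent Class Analysis** Model (1) is the latent class model with direct effects of Hagenaars (1988). Oberski and Vermunt (2018) study its local identifiability, and their numerical rank computations include four items with all six dependencies. A rank condition determines neither the number of explanations nor the tables that have one. Theorem 1 determines both, and Lemma 4 gives the exact locus where the rank drops. Stanghellini and Vantaggi (2013) characterize local identifiability when the interactions may also depend on the class. Their condition requires three pairwise nonadjacent items.

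**Comparison to Boltzmann Machines and Quadratization** Montúfar and Rauh (2017) study which polynomial coefficients one hidden unit can control, and reduction (3) follows their viewpoint. In their Remark 3 they expect that freely controlling $k$ coefficients takes more than $k$ parameters. Theorem 1 is a counterexample in their sense of approximation: five weights control five coefficients.

The closest existence result is that of Dattani and Chau (2019). They write every function of four bits as the minimum of a quadratic over one auxiliary bit. This is the zero-temperature analogue of our existence statement. It does not give that statement, because summing over the label instead of minimizing changes the piecewise linear equations into the nonlinear system (3).

**Comparison to Star–Triangle Transformations** Summing out a spin is the star–polygon transformation of statistical mechanics (Fisher, 1959). Yoshioka et al. (2018) review the few standard invertible cases. Algorithm 1 inverts the star with five legs, modulo pair interactions. Equation (5) resembles the classical elliptic parametrization of the star–triangle relation (Baxter, 1982). We know of no earlier version for five legs.

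## B Extended Methodological Results

### B.1 Bipolar LFs

The proof of Theorem 3 uses an operation on tables that repeatedly squares and inverts one parameter, in the spirit of Graeffe's root-squaring method.

**An Operation on Tables** Index the outputs of each LF by $\mathbb Z_3$. For a real $3\times3\times3$ table $G$, let $G^\pm_{ijk}$ be the product of the four entries $G_{i+\sigma_1,j+\sigma_2,k+\sigma_3}$ with $\sigma\in\{-1,1\}^3$ and $\sigma_1\sigma_2\sigma_3=\pm1$. Define, entrywise,

$$\mathcal DG=G^+-G^-,\qquad\mathcal LG=\log|G^+/G^-|,$$

the latter when $G$ has no zero entry.

Write $G\sim G'$ if $G_{ijk}=A_{ij}B_{jk}C_{ik}G'_{ijk}$ with nonzero real factors. Such factors multiply $G^+$ and $G^-$ by the same quantity, which is again a product of pairwise factors. So $G\sim G'$ implies $\mathcal DG\sim\mathcal DG'$ and $\mathcal LG=\mathcal LG'$.

Put $U_i=e^{2u_1(i)}$, $V_j=e^{2u_2(j)}$ and $W_k=e^{2u_3(k)}$. Each of these triples has product one. Let

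$$X_{ijk}=U_iV_jW_k,\qquad\Delta_{ijk}=(U_{i+1}-U_{i-1})(V_{j+1}-V_{j-1})(W_{k+1}-W_{k-1}).$$

The vote distribution satisfies $P\sim1-\nu_0X$ with $\nu_0=-e^{2b}$. We claim that for every $\nu\ne0$,

$$\mathcal D(1-\nu X)=-\nu\Delta\,(1-\nu^2/X)=\nu^3\Delta X^{-1}(1-\nu^{-2}X).\tag{9}$$

Fix $(i,j,k)$. Let $e_m^\pm$ be the elementary symmetric polynomials of the four values of $\nu X$ in the two products, and put $a=\nu^2/X_{ijk}$. The map $\sigma\mapsto-\sigma$ pairs the two sets of values, and each pair has product $a$. Also $e_4^\pm=a^2$. It follows that $e_2^+=e_2^-$ and $e_3^\pm=ae_1^\mp$. The difference of the products is therefore $-(e_1^+-e_1^-)(1-a)$, and $e_1^+-e_1^-=\nu\Delta_{ijk}$. This proves (9).

**Recovering the Parameters** By hypothesis $\Delta$ has no zero entry. After a swap we may assume $b<0$, so that $\eta_t=\nu_0^{2^t}\to0$. For even $t$, iterating (9) gives

$$\mathcal D^tP\sim1-\eta_tX,\qquad\mathcal D^{t+1}P\sim1-\eta_t^2/X.$$

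For large $t$ these tables have no zero entries, so $L_t=\mathcal L\mathcal D^tP$ is defined. Replacing $U,V,W$ by their reciprocals changes $\Delta$ to $-X\Delta$. Expanding the logarithm, we get for even $t\to\infty$

$$L_t=-\eta_t\Delta\,(1+o(1)),\qquad L_{t+1}=\eta_t^2X\Delta\,(1+o(1)).$$

Along even $t$, therefore,

$$2b=\lim2^{-t}\log|L_t|,\qquad X=-\lim\frac{L_{t+1}}{\eta_tL_t}.$$

Thus $P$ determines $b$ and $X$, and hence the $u_j$, among parameters satisfying the hypotheses with $b<0$.

Every other explanation of $P$ also satisfies the hypotheses. If one of its $u_j$ had a repeated value, (9) would make $\mathcal DP$ vanish on a whole slice. But $1-\nu_0^{-2}X$ has at most one zero on each coordinate line. If its $b$ were zero, (9) would make all $\mathcal D^tP$ with $t\ge1$ equivalent, so $L_t$ would be eventually constant. But $L_t$ is eventually nonzero and tends to zero. This proves the first statement.

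**Other Collections of LFs** Suppose there are at least four LFs. Choose four, restrict each to two outputs, and fix the outputs of the others. On this subcube the conditional model has the form (1).

Outside finitely many hyperplanes of parameters, all five weights on every such subcube are nonzero, and the score $b+\sum_ju_j(\lambda_j)$ never vanishes. Theorem 1 then determines the score on each subcube up to sign. Overlapping subcubes must take the same sign, and any two patterns differing in one vote lie in a common subcube. So the sign is global.

With at most two LFs, the functions $f_j,f_{jk}$ can absorb any score. With three LFs of which $m\le2$ are bipolar, the score has $4+m$ parameters. They are constrained only by the $2^m<4+m$ coordinates of $\log P$ modulo pairwise functions. This analytic constraint map has locally constant rank almost everywhere, and there its fibers have positive dimension. ∎

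### B.2 Higher-Order Dependence

For $p\ge3$ binary LFs, replace the quadratic part of (1) by an arbitrary multilinear polynomial in the votes of degree at most $p-2$. The model then has $2^p-1$ parameters. The case $p=3$ is conditional independence, and $p=4$ is (1).

**Proposition 1.** *For $p=3$, a nonempty open set of distributions has no explanation. For each $p\ge5$, a nonempty open set has two explanations that are not related by the swap.*

*Proof.* For $p=3$, take the positive distributions whose three covariances have negative product.

Let $p\ge5$. As in (3), only the $p+1$ coefficients of $\log\cosh(w\cdot\lambda)$ of degrees $p$ and $p-1$ matter. Put $w=(b,\varepsilon v)$ and divide these coefficients by $\varepsilon^p$ and $\varepsilon^{p-1}$ respectively. The resulting map extends analytically to $\varepsilon=0$, where it equals

$$\Lambda(b,v)=\Big(g'(b)\prod_iv_i,\ \big(g(b)\prod_{i\ne j}v_i\big)_{j=1}^p\Big),\qquad g=\tanh^{(p-2)}.$$

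If $k$ has no zero entry, the equation $\Lambda(b,v)=k$ is equivalent to

$$\varphi(b):=\frac{g(b)^p}{g'(b)^{p-1}}=\frac{k_1\cdots k_p}{k_0^{p-1}},\qquad v_j=\frac{k_0\,g(b)}{k_j\,g'(b)}.$$

The function $g$ is $\operatorname{sech}^2b$ times a polynomial of degree $p-3$ in $\tanh b$. By Rolle's theorem it has exactly $p-3$ real zeros, strictly interlaced by the $p-2$ zeros of $g'$. Both sets are symmetric about zero. The largest zero $b_1$ of $g$ thus lies between consecutive zeros $b_0,b_2$ of $g'$ with $0\le b_0<b_1<b_2$. Also $\varphi(b)\to0$ as $b\to\infty$.

On each of $(b_0,b_1)$, $(b_1,b_2)$ and $(b_2,\infty)$, the function $\varphi$ has constant sign and $|\varphi|$ takes every positive value. Two of the intervals share a sign. A regular value of that sign gives two points, with distinct positive $b$, at which $\Lambda$ takes the same value and is locally invertible. By the implicit function theorem, both solutions persist for small $\varepsilon>0$ and all nearby $k$. ∎

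## C Extended Theoretical Results

The main step is to show that $K$ is a bijection from the positive orthant $\mathbb R_{>0}^5$ onto $\mathcal C$. We collect identities (C.1), construct a left inverse (C.2), and prove surjectivity and Theorem 1 (C.3). We then prove Theorem 2 (C.4).

### C.1 Auxiliary Lemmas

Since $\cosh$ is even, the intercept can be treated like the other weights:

$$K_j(w)=-\frac18\sum_{x\in\{-1,1\}^5}\Big(\prod_{i\ne j}x_i\Big)\log\cosh(w\cdot x).\tag{10}$$

So $K$ commutes with permutations of the five coordinates. Each $K_j$ is even in $w_j$ and odd in every other weight. In particular,

$$K(\pm\epsilon w)=\epsilon K(w)\quad\text{for every even }\epsilon.\tag{11}$$

For $a\in\mathbb R^4$ and $\sigma=\pm1$, define the following, with each $x_i=\pm1$:

$$\Pi_\sigma(a)=\prod_{x_2x_3x_4=\sigma}\cosh(a_1+x_2a_2+x_3a_3+x_4a_4),\qquad h(a)=\frac12\log\frac{\Pi_-(a)}{\Pi_+(a)}.$$

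**Lemma 1.** *We have*

$$4\Pi_\sigma(a)=\sum_i\cosh^22a_i-2+2\prod_i\cosh2a_i-2\sigma\prod_i\sinh2a_i,\tag{12}$$

*and, whenever $\{i,j,k,l,m\}=\{0,\dots,4\}$,*

$$K_j(w)\pm K_i(w)=h(w_i\pm w_j,w_k,w_l,w_m).\tag{13}$$

*For positive $a$ we have $0<h(a)<2\min_ia_i$. In particular $K(\mathbb R_{>0}^5)\subseteq\mathcal C$. If all $a_i\ge\eta>0$, then*

$$\log(e^{2h(a)}-1)=2\ell(a)+O_\eta(1),\qquad\ell(a)=\min\Big\{2\min_ia_i,\ \sum_ia_i-2\max_ia_i\Big\}.\tag{14}$$

*Proof.* Write $\bar c_i=\cosh2a_i$ and $\bar s_i=\sinh2a_i$. Pairing the factors with equal $x_2$ gives

$$\begin{aligned}4\Pi_\sigma&=[\cosh2(a_1+a_2)+\cosh2(a_3+\sigma a_4)]\,[\cosh2(a_1-a_2)+\cosh2(a_3-\sigma a_4)]\\&=(\bar c_1\bar c_2+\bar c_3\bar c_4)^2-(\bar s_1\bar s_2+\sigma\bar s_3\bar s_4)^2,\end{aligned}$$

which expands to (12).

In (10), the combination $K_j\pm K_i$ has the factor $(x_i\pm x_j)x_kx_lx_m$. Only terms with $x_j=\pm x_i$ survive, and by evenness we may take $x_i=1$ and double. This gives (13).

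For positive $a$, (12) gives

$$0<\tanh h=\frac{\Pi_--\Pi_+}{\Pi_-+\Pi_+}<\prod_i\tanh2a_i,$$

which implies the bounds on $h$.

It also gives $e^{2h}-1=\prod_i\bar s_i/\Pi_+$, and shows that $h$ is symmetric. Sort $a_1\ge\dots\ge a_4$ and use $\log\cosh t=|t|+O(1)$. Up to $O_\eta(1)$, the logarithm of this ratio is

$$-a_1+a_2+a_3+3a_4-|a_1-a_2-a_3+a_4|=2\ell(a).\qquad∎$$

From now on write $s_j=\sinh2w_j$, $c_j=\cosh2w_j$, $q_j=s_j^2$, and

$$S=\prod_js_j,\quad C=\prod_jc_j,\quad Q=\sum_jq_j,\quad T=2+Q+2C,\quad D=\prod_\lambda\cosh(w\cdot\lambda).$$

**Lemma 2.** *For $w\in\mathbb R_{>0}^5$ and each $j$,*

$$16\sqrt D\,\cosh2K_j=T^2-4S^2\Big(1+\sum_{i=0}^4\frac1{q_i}\Big)+\frac{8S^2}{q_j},\tag{15}$$

$$4\sqrt D\,s_jc_j\sinh2K_j=S\,(T+Qq_j-2q_j^2).\tag{16}$$

*Proof.* Let $i,k,l,m$ be the other indices. Let $c_\pm$ and $s_\pm$ be the hyperbolic cosine and sine of $2(w_i\pm w_j)$. Put

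$$R=1+q_i+q_j,\quad A=1+q_k+q_l+q_m,\quad E=c_kc_lc_m,\quad B_\pm=c_\pm^2+2Ec_\pm+A.$$

Then $T=R+A+2C$. Let $D_\pm$ be the value of $\Pi_+\Pi_-$ at $(w_i\pm w_j,w_k,w_l,w_m)$, so that $D_+D_-=D$. By (12) and (13),

$$\cosh(K_j\pm K_i)=\frac{B_\pm}{4\sqrt{D_\pm}},\qquad\sinh(K_j\pm K_i)=\frac{2s_\pm s_ks_ls_m}{4\sqrt{D_\pm}}.$$

The addition formulas now give

$$16\sqrt D\cosh2K_j=B_+B_-+4s_+s_-q_kq_lq_m,\qquad16\sqrt D\sinh2K_j=2s_ks_ls_m(s_+B_-+s_-B_+).$$

Since $c_+c_-=R$ and $c_++c_-=2c_ic_j$,

$$\begin{aligned}B_+B_-&=(R-A)^2+4Ac_i^2c_j^2+4RE^2+4C(R+A)\\&=T^2-4(c_i^2c_j^2-R)(E^2-A)\\&=T^2-4S^2(1+1/q_k+1/q_l+1/q_m).\end{aligned}$$

Since $s_+s_-=q_i-q_j$, the other term is $4S^2(1/q_j-1/q_i)$. This proves (15).

Next use $s_++s_-=2s_ic_j$ and $s_+c_-+s_-c_+=2s_ic_i$ to obtain

$$\begin{aligned}s_+B_-+s_-B_+&=(s_++s_-)(1+s_+s_-+A)+4Es_ic_i\\&=\frac{2s_i}{c_j}\big[(1+q_j)(2+Q-2q_j)+2C\big].\end{aligned}$$

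The bracket equals $T+Qq_j-2q_j^2$, which proves (16). ∎

Let $N_\gamma(u)=I_\gamma(u)/I_\gamma(\infty)$, an odd increasing function of $u$. The integrand of $I_\gamma$ is at most $\gamma^{-1/2}$, and it is at least $(2\gamma)^{-1/2}$ on $[0,\operatorname{arsinh}\sqrt\gamma]$. Hence

$$0<N_\gamma(u)\le\frac{\sqrt2\,u}{\operatorname{arsinh}\sqrt\gamma}\qquad(u>0).\tag{17}$$

**Lemma 3.** *For $r\in\mathcal C$, the function $\Psi(\gamma)=\sum_jN_\gamma(r_j)$ takes the value 1 exactly once, crossing from above. The solution $\gamma^\circ(r)$ is real analytic on $\mathcal C$.*

*Proof.* For $u>0$ we have $N_\gamma(u)\to1$ as $\gamma\to0$, because the integral diverges near zero while its tail stays bounded. At least four $r_j$ are positive, so $\Psi(0+)\ge3$. By (17), $\Psi(\infty)=0$. It remains to show that $\Psi'<0$ wherever $\Psi=1$. Uniqueness follows, and so does analyticity, by the implicit function theorem.

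Fix $\gamma$ and define $\Gamma$ on $[0,1]$ by $\Gamma(N_\gamma(u))=-\partial_\gamma N_\gamma(u)$ for $u\in[0,\infty]$. Then $\Gamma(0)=\Gamma(1)=0$, and differentiating in $u$ gives

$$\Gamma'(N_\gamma(u))=\frac1{2(\gamma+\sinh^2u)}+\partial_\gamma\log I_\gamma(\infty).$$

This is strictly decreasing in $u$. So $\Gamma$ is strictly concave, and positive on $(0,1)$.

Put $a_j=N_\gamma(|r_j|)$. If all $r_j\ge0$, then $\Psi'=-\sum_j\Gamma(a_j)<0$. Otherwise say $r_0<0$. Then $a_0<a_j$ for $j\ge1$, and $\Psi=1$ means $\sum_{j\ge1}a_j=1+a_0$. Concavity gives

$$\sum_{j\ge1}\Gamma(a_j)\ge\Gamma(a_0)\sum_{j\ge1}\frac{1-a_j}{1-a_0}=\Gamma(a_0)\frac{3-a_0}{1-a_0}>\Gamma(a_0).$$

Thus $\Psi'=\Gamma(a_0)-\sum_{j\ge1}\Gamma(a_j)<0$. ∎

We also use the following form of Abel's theorem (Silverman, 2009, Corollary III.3.5 and Proposition VI.5.2). Let $Y^2=f(z)$ be an elliptic curve with point at infinity $O$. If a rational function on it has divisor $M_0+\dots+M_4-5O$, then $\sum_j\int_O^{M_j}dz/(2Y)$ lies in the period lattice of $dz/(2Y)$. When $f$ is a monic cubic with three distinct real roots, this lattice is generated by a purely imaginary period and the integral over the unbounded real component.

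### C.2 Identifiability

**Proposition 2.** *For $w\in\mathbb R_{>0}^5$, formulas (5)–(7), applied to $r=K(w)$ with all $\epsilon_j=1$, return $w$.*

*Proof.* Put $z_j=\sinh^2K_j(w)$ and define $\alpha=S^2/(4\sqrt D)$. By (15), the number $\beta=\alpha/q_j-z_j$ does not depend on $j$. Define $\gamma=\alpha+\beta$. Then

$$z_j+\beta=\alpha/q_j,\qquad z_j+\gamma=\alpha\coth^22w_j.\tag{18}$$

The second identity is (7). It remains to show that these functions $\gamma(w)$ and $\alpha(w)$ agree with the values that (5) and (6) assign to $r=K(w)$.

By Lemmas 1 and 3, all four functions are real analytic on the connected set $\mathbb R_{>0}^5$. So it suffices to prove agreement on one nonempty open set.

**Choosing an Open Set** At $w=(t,\dots,t)$,

$$K_j=\frac14\log\frac{\cosh^33t}{\cosh5t\,\cosh^2t},\qquad D=\cosh5t\,\cosh^53t\,\cosh^{10}t.$$

As $t\to\infty$ we get $K_j=t/2+O(1)$ and $\log\alpha=5t+O(1)$. By (18), $\log\gamma=5t+O(1)$. Then (17) gives $\sum_jN_\gamma(K_j)\le\sqrt2+o(1)$.

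Perturbing such a point gives a nonempty open set on which the $w_j$ are distinct, all $K_j>0$, $\gamma>1$, and

$$0<\sum_jN_\gamma(K_j)<3.\tag{19}$$

Fix $w$ in this set. By (18), the $z_j$ are distinct.

**Determining $\gamma$** Consider the elliptic curve $Y^2=z(z+1)(z+\gamma)$. Its unbounded real component, without $O$, is parametrized by

$$z=\sinh^2u,\qquad Y=\sinh u\cosh u\,\sqrt{\gamma+\sinh^2u},\qquad u\in\mathbb R.$$

On it $dz/(2Y)=du/\sqrt{\gamma+\sinh^2u}$. So the real periods are the integer multiples of $2I_\gamma(\infty)$.

Let $M_j=(z_j,Y_j)$ be the point with $u=K_j$, and define the quadratic

$$g(z)=\frac{\sqrt\alpha}{2S}\big[T(z+\beta)^2+Q\alpha(z+\beta)-2\alpha^2\big].$$

By (18) and (16),

$$g(z_j)=\frac{\alpha^{5/2}}{2Sq_j^2}(T+Qq_j-2q_j^2)=\frac{\alpha^{3/2}c_j}{2s_j^3}\sinh2K_j=(z_j+\beta)Y_j.$$

The function $\phi=(z+\beta)Y-g(z)$ therefore vanishes at the five distinct points $M_j$. Its only pole is at $O$ and has order five, so its divisor is $\sum_jM_j-5O$. Integrating from $u=-\infty$, Abel's theorem gives

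$$\sum_j\big(I_\gamma(K_j)+I_\gamma(\infty)\big)\in2I_\gamma(\infty)\,\mathbb Z.$$

Hence $\sum_jN_\gamma(K_j)$ is an odd integer. By (19) it equals 1, which is (5).

**Determining $\alpha$** Both sides of the next identity are monic quintics that vanish at the five $z_j$:

$$(z+\beta)^2z(z+1)(z+\gamma)-g(z)^2=\prod_j(z-z_j).\tag{20}$$

Evaluating at $0,-1,-\gamma$ gives

$$g(0)=\pm\prod_j\sinh K_j,\qquad g(-1)=\pm F(1),\qquad g(-\gamma)=\pm F(\gamma).$$

All three signs are positive:

- Direct substitution gives $g(-\gamma)=\alpha^{5/2}C/S>0$.
- On $[-\gamma,-1]$, (20) gives $g^2\ge\prod_j(z_j-z)>0$. Hence $g(-1)>0$.
- Along the real component, $\phi$ is positive for large $u$ and changes sign exactly at the five positive values $u=K_j$. Its value at $u=0$, which is $-g(0)$, is therefore negative.

The leading coefficient of $g$ is its second divided difference at $0,-1,-\gamma$, which is $\rho$ in (6). The coefficient of $z^4$ in (20) gives

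$$2\beta+1+\gamma-\rho^2=-\sum_jz_j.$$

Substituting $\beta=\gamma-\alpha$ yields the formula for $\alpha$ in (6). ∎

### C.3 Existence

**Proposition 3.** *$K$ is a diffeomorphism from $\mathbb R_{>0}^5$ onto $\mathcal C$.*

*Proof.* Formulas (5)–(7) define a smooth map on the open subset of $\mathcal C$ where $0<\alpha<\gamma+\min_jz_j$. By Proposition 2, this subset contains the image of $K$, and the map is a left inverse of $K$. So $K$ is injective, its Jacobian is nonsingular, and its image is open.

Since $\mathcal C$ is connected, it remains to show that the image is closed in $\mathcal C$. It is enough to show that if $K(w)$ stays in a compact subset of $\mathcal C$, then $w$ stays in a compact subset of the open orthant.

On such a set, all $K_i+K_j$ lie in an interval $[2\eta,\eta']$ with $\eta>0$. By (13) and the bound $h(a)<2\min_ia_i$, every weight exceeds $\eta$. By (14), there is then a constant $L$ such that

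$$|\ell(w_i+w_j,w_k,w_l,w_m)|\le L$$

for every ordering of the indices. Sort $w_0\ge\dots\ge w_4$. The pair $\{0,1\}$ gives

$$-L\le w_2+w_3+w_4-w_0-w_1\le w_3+w_4-w_0.$$

So $2w_2\ge w_3+w_4\ge w_0-L$.

Now take $a=(w_3+w_4,w_0,w_1,w_2)$. We have $2\min_ia_i\ge w_0-L$. The largest entry of $a$ is $w_0$ or $w_3+w_4$, and

$$\sum_ia_i-2w_0\ge2(w_3+w_4)-w_0\ge w_0-2L,\qquad\sum_ia_i-2(w_3+w_4)\ge w_0.$$

Thus $w_0-2L\le\ell(a)\le L$. All weights lie in $[\eta,3L]$. ∎

**Proof of Theorem 1** A vector with five nonzero entries can be written uniquely as $\pm\epsilon v$ with $\epsilon$ even and $v>0$. By (11) and Proposition 3, its image under $K$ is regular. Moreover, each regular $\kappa$ has exactly two such preimages. They are $\pm\epsilon v$, where $\epsilon$ is the unique even vector with $\epsilon\kappa\in\mathcal C$ and $v$ is the positive solution of $K(v)=\epsilon\kappa$. By Proposition 2, Algorithm 1 returns $\epsilon v$.

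If instead $w_j=0$, oddness gives $K_i(w)=0$ for all $i\ne j$. A vector with at most one nonzero entry is not regular. Together with (3), this proves parts 1 and 3, and the last sentence of part 2.

Finally, suppose that all contrasts except possibly $\kappa_j$ vanish. If $\kappa_j=0$, any $w$ with two zero entries solves (3). Otherwise set $w_j=0$. By (13), we need $h=\kappa_j$ at the remaining four weights.

For each positive direction $a$ with $\ell(a)>0$, Lemma 1 shows that $h(ta)$ takes every positive value as $t$ ranges over $(0,\infty)$. There is a continuum of such directions. Negating one entry negates $h$, so negative values are covered too. Different weight vectors give different posteriors. ∎

### C.4 Parameter Estimation

The finite-sample bounds rest on an exact formula for the Jacobian $H=\partial K/\partial w$.

**Lemma 4.** *For all $w\in\mathbb R^5$, $\det H=4S^3/D$.*

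*Proof.* From (2),

$$H_{ij}=-\frac14\sum_\lambda\chi(\lambda)\lambda_i\lambda_j\tanh(w\cdot\lambda).$$

This is a sum of 16 rank-one matrices, so $\det H$ is affine in each of the 16 hyperbolic tangents. Hence $\Theta=D\det H$ is a linear combination of products of 16 factors, each a hyperbolic sine or cosine of some $w\cdot\lambda$. For fixed generic real $w_1,\dots,w_4$, it is a Laurent polynomial in $\zeta=e^{2w_0}$.

We have $\sum_\lambda\chi\lambda_i\lambda_j=0$ for all $i,j$. So as $w_0\to\pm\infty$, every entry of $H$ is $O(e^{-2|w_0|})$, while $D=O(e^{16|w_0|})$. The exponents of $\zeta$ in $\Theta$ therefore lie between $-3$ and $3$.

At $\zeta=1$ and $\zeta=-1$, the function $\tanh(w\cdot\lambda)$ becomes, respectively, $\tanh$ and $\coth$ of $\sum_{j\ge1}w_j\lambda_j$. Both are finite and odd in the votes. So the block of $H$ with $1\le i,j\le4$ vanishes there. Every term of the determinant contains at least three entries of this block, so $\Theta$ vanishes to order at least three at both points.

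It follows that $\Theta$ is $\sinh^32w_0$ times a function of the other weights. Since $\Theta$ is symmetric in the five weights, it is a constant multiple of $S^3$.

Near zero, the term $-t^4/12$ of $\log\cosh t$ gives $K_j=8\prod_{i\ne j}w_i$ to leading order. The leading term of $\det H$ is then

$$8^5\Big(\prod_jw_j\Big)^3\det(\mathbf 1\mathbf 1^\top-I)=4\cdot8^5\Big(\prod_jw_j\Big)^3.$$

The leading term of $S^3$ is $8^5(\prod_jw_j)^3$, so the constant is 4. ∎

**Proof of Theorem 2** All constants below depend only on $B$.

**Conditioning of the Inverse** By (11), we may analyze $K$ near a positive $w^*$. Let $W=\operatorname{diag}(w)$ and $\pi=\prod_jw_j$. Each $K_j$ is odd in the other four weights, so it is $\prod_{i\ne j}w_i$ times a real analytic function. Therefore $M=WHW/\pi$ extends analytically to $\mathbb R^5$. By Lemma 4,

$$\det M=\frac4D\prod_j\Big(\frac{\sinh2w_j}{w_j}\Big)^3>0$$

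everywhere, including at zero weights. So $M$ and $M^{-1}$ are bounded on $[0,eB]^5$.

In the coordinates $x_j=\log w_j$, the Jacobian of $K$ is $J=HW=\pi W^{-1}M$. Let $k$ index the largest entry of $w^*$, so that $\omega=\prod_{j\ne k}w_j^*$. On the box $\|x-x^*\|_\infty\le1$, there is a constant $C_0$ with

$$\|J^{-1}\|_{\infty\to\infty}\le C_0/\omega,\qquad\sum_i|J_{ki}|\le C_0\,\omega.\tag{21}$$

Let $\xi\in\mathbb R^5$ satisfy $C_0\|\xi\|_\infty<\omega$. The solution of $\dot x=J^{-1}\xi$ started at $x^*$ stays in the box until time 1, and $K$ moves with constant velocity $\xi$ along it. Hence $K(w^*)+\xi$ is regular, and its weight vector $w$ satisfies

$$\frac{|\xi_k|}{C_0\,\omega}\le d(w,w^*)\le\frac{C_0\|\xi\|_\infty}{\omega}.\tag{22}$$

The lower bound uses the second part of (21) and the mean value theorem on the box.

**Upper Bound** Every cell of the true table $P^*$ has probability at least $e^{-30B}/16$. By Hoeffding's inequality, with probability at least $1-\delta$, all 16 empirical frequencies are within $\sqrt{\log(32/\delta)/(2n)}$ of their means.

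Since $\omega\le B^4$, a large enough $C_1$ ensures that $\hat P\ge P^*/2$ on this event. Then

$$\|\kappa(\hat P)-\kappa(P^*)\|_\infty=O\big(\sqrt{\log(32/\delta)/n}\big).$$

Increasing $C_1$ if needed, (22) gives regularity and the stated error bound.

The multinomial likelihood is maximized only at $\hat P$. So the maximum likelihood parameters are exactly the explanations of $\hat P$, which Theorem 1 identifies.

**Lower Bound** Let

$$P'(\lambda)\propto P^*(\lambda)\exp\Big(-\frac{\chi(\lambda)\lambda_k}{4\sqrt n}\Big).$$

Its contrasts differ from those of $P^*$ by $n^{-1/2}$ in coordinate $k$ and agree elsewhere. For $C_1>C_0$, the distribution $P'$ therefore has an explanation $\theta'$, and (22) gives

$$\frac1{C_0\,\omega\sqrt n}\le d(w',w^*)\le\frac{C_0}{\omega\sqrt n}.$$

Hoeffding's lemma gives $\mathrm{KL}(P^*\|P')\le1/(32n)$. By Pinsker's inequality, the two laws of the $n$ samples are within total variation distance $1/8$. Every test between them has error probability at least $7/16$ under one of the two.

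The distance $d$ satisfies the triangle inequality, so an estimate with error below $1/(2C_0\omega\sqrt n)$ tells which law holds. The claim follows with $C_2=1/(2C_0)$. ∎

## D Discussion

**Limitation** Our results concern binary labels and interactions that do not depend on the class. If the true dependence is of another kind, Quartet still fits almost every table exactly, and its label may differ from the intended one. This makes exact, for this model, the warning of Albert and Dodd (2004) that a few tests cannot validate a dependence structure. Checking the model requires further LFs, labeled data or other outside information. Theorem 3 gives no finite-sample rate and does not cover $b=0$. We report no experiments.
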